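# On the Sharp Generalization Bound of Multi-Output Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the test error of a linear model with several outputs can be from its training error in high dimension. For one output and Gaussian data, the training loss plus a norm penalty is known to control a Moreau envelope of the test loss, with the best possible constant. The proof uses Gordon's inequality, which does not apply to two or more outputs. We prove that the bound holds, up to a vanishing additive term, for any fixed number of outputs and any bounded Lipschitz loss. The labels are arbitrary, and the features only need uniformly integrable squared marginals. We deduce a multiclass margin bound without logarithmic factors and a sharp bound for two-layer ReLU networks of any width. We also show that the Wasserstein radius of the $m$-dimensional projections of $n\sim\alpha p$ Gaussian points in $\mathbb R^p$ is exactly $\sqrt{m/\alpha}$, a value previously determined for $m=1$.

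## 1 Introduction

Many learned models fit noisy training data and still predict well. Their squared norm is typically proportional to the sample size, so the complexity term of a generalization bound does not vanish. In this regime, a bound that loses even a constant factor cannot predict the test error.

The sharpest norm-based answer is the Moreau envelope theory of Zhou et al. (2022). It says that, for all linear predictors at once, a smoothed version of the test loss is at most the training loss plus a norm penalty. The constant in front of the penalty is exact, and the result covers regression, classification and interpolation together.

This theory rests on Gordon's min-max inequality and inherits two restrictions from it. First, the model must compute a single score. This excludes multiclass classifiers, multi-index models, and networks with two hidden neurons of different weights. Second, the features must be Gaussian. We remove both restrictions.

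**Contributions.** Our main result is that, with high probability, every weight matrix $W$ with a fixed number $m$ of columns satisfies

$$\mathbf E\,\ell^\lambda(W^\top X,Z)\le \widehat{\mathbf E}\,\ell(W^\top X,Z)+\lambda\|W\|_F^2/n+o(1),$$

where $\ell^\lambda$ is a Moreau envelope scaled by the norm of each example. To our knowledge, this is new for every $m\ge2$, even for Gaussian data. In Section 3, we prove a Gaussian comparison inequality for matrices that takes the place of Gordon's. In Section 4, we show that non-Gaussian features locally behave like a Gaussian mixture. In Section 5, we combine the two results and show that the bound is attained. In Section 6, we apply it to multiclass classification, two-layer networks and projection pursuit.

### Related Works

**Sharp bounds are known for one output.** Koehler et al. (2021) prove a uniform bound with constant one for interpolators on Gaussian data, and leave other distributions open. Zhou et al. (2022) extend it to general losses through Moreau envelopes. Zhou et al. (2023) treat networks whose hidden units share a single weight vector. They also show that the Gaussian formula can fail when the norm of the features fluctuates. In our bound the weight vectors are unrelated, and the scaling of the envelope accounts for fluctuating norms.

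**Several outputs resist Gaussian comparison.** Exact results for multi-output models concern particular estimators or critical points of the empirical risk (Thrampoulidis et al., 2020; Loureiro et al., 2021; Asgari et al., 2025). The vector contraction inequality of Maurer (2016) is uniform, but it loses a factor of order $\sqrt m$ on Frobenius balls. Closest to our question, Montanari and Zhou (2022) study all $m$-dimensional projections of a Gaussian sample. They find their Wasserstein radius exactly for $m=1$, and up to multiplicative factors for $m\ge2$. We obtain the exact value for every $m$.

**Universality usually needs a normality assumption.** Montanari and Saeed (2022) and Dandi et al. (2023) replace features by Gaussians or Gaussian mixtures, assuming that the relevant projections are asymptotically normal. Yaakoubi et al. (2026) and Zhang et al. (2026) study convex risk minimization beyond this setting. We use the replacement argument of Montanari and Saeed, and derive the normality that it needs from an integrability condition.

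## 2 Setting and Notations

For each $n$, we observe i.i.d. copies $Z_1,\dots,Z_n$ of an example $Z$. An example determines a feature vector $X\in\mathbb R^p$ and may contain any label. The distribution and the dimension may depend on $n$. We write $\Sigma=\mathbf E XX^\top$, denote an independent copy of $X$ by $X'$, and denote the sample average by $\widehat{\mathbf E}$. A model is a matrix $W\in\mathbb R^{p\times m}$, and its score is $W^\top X$. The number of outputs $m$ is fixed.

**Loss and envelope.** A loss is a measurable function $\ell(s,z)\in[0,1]$ that is $L$-Lipschitz in the score $s\in\mathbb R^m$. It need not be convex, and it may depend on $n$ as long as $L$ is fixed. For a fixed $\lambda>0$, its *envelope* is

$$\ell^\lambda(s,z)=\inf_{a\in\mathbb R^m}\left\{\ell(s+\|x\|a,z)+\lambda\|a\|^2\right\}.$$

We set $b=\lambda^{-1/2}$. Only shifts with $\|a\|\le b$ matter in the infimum. The envelope is $L$-Lipschitz in $s$. As a function of the scale $\|x\|$, it is nonincreasing and $Lb$-Lipschitz.

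**Features.** We assume that $\sup_n\mathbf E\|X\|^2<\infty$ and that one of the following conditions holds.

**(A1)** The variables $\langle v,X\rangle^2$, over all $n$ and all $v$ with $\mathbf E\langle v,X\rangle^2=1$, are uniformly integrable.

**(A2)** The variables $n\langle X,X'\rangle^2$, over all $n$, are uniformly integrable.

Condition (A1) holds whenever the $L_q$ and $L_2$ norms of linear forms are uniformly equivalent for some $q>2$. It requires no independence between coordinates, and it is preserved by linear maps. Condition (A2) only involves the kernel.

## 3 Multi-Output Models on Gaussian Data

We first explain why Gordon's argument stops at one output. It compares the process $\langle V,\mathbf XW\rangle$, where $\mathbf X$ is a Gaussian matrix, with a process in which $V$ and $W$ are decoupled. When $V^\top V=Q$ and $W^\top W=R$ are fixed, the difference of the two covariances is

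$$\langle Q-V^\top V',\;R-W^\top W'\rangle .$$

The symmetric parts of both matrices are positive semidefinite, so their contribution is nonnegative. For $m\ge2$ there are also antisymmetric parts, whose contribution has no sign.

The next lemma removes the antisymmetric part at a bounded cost. It is a version of the symmetry of overlaps that Panchenko (2018) established for vector spin glasses. We give a short proof that does not use ultrametricity. All proofs are in Appendix A.

**Lemma 3.1 (Symmetric overlaps).** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. Let $(\sigma_t)_{t\in T}$ be a finite family in the unit ball of a Euclidean space, and let $\Omega$ be antisymmetric with $\|\Omega\|_{\rm op}\le1$. There is a random function $\chi$ on $T$, with $\mathbf E\chi(t)=0$ and $\mathbf Ee^{\chi(t)}\le e^{C_\eta}$, such that for every probability measure $\pi$ on $T$,*

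$$\mathbf E\,|\langle\sigma_t,\Omega\sigma_{t'}\rangle|\le\eta .$$

*Here, given $\chi$, the indices $t,t'$ are independent draws from the measure proportional to $e^\chi\pi$.*

A second difficulty is that the right value of $Q$ depends on the data. We therefore replace the data in many small steps and choose $Q$ again at each step. This gives the following inequality.

**Theorem 3.2 (Gaussian comparison).** *Fix $m,L,\lambda,B,c,\varepsilon>0$. For all large $n$, the following holds in every dimension $p$. Let $\mathcal W$ be a set of at most $e^{cn}$ matrices with $\|W\|_F\le B$, and let $\psi:\mathcal W\to\mathbb R$ be arbitrary. Let $f:\mathbb R^m\to[0,1]$ be $L$-Lipschitz, and put $f^\lambda(s)=\inf_a\{f(s+a)+\lambda\|a\|^2\}$. Then*

$$\mathbf E\max_{W\in\mathcal W}\Big[\psi(W)+n\,\mathbf Ef^\lambda(W^\top x)-\sum_{i=1}^nf(W^\top x_i)\Big]\le\mathbf E\max_{W\in\mathcal W}\Big[\psi(W)+\lambda\|H^\top W\|_F^2\Big]+\varepsilon n,$$

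*where $x,x_1,\dots,x_n\in\mathbb R^p$ and $H\in\mathbb R^{p\times m}$ have independent standard normal entries.*

The whole sample is thus replaced by $m$ Gaussian vectors. Since $\psi$ is arbitrary, the theorem can be applied to each component of a Gaussian mixture in turn. We next show that such mixtures describe general features.

## 4 Local Normality of Non-Gaussian Features

In this section we work under the following condition, to which the general case will be reduced.

**(B)** We have $\|X\|\le1$ and (A2) holds. Moreover, $S$ is a subspace on which $\mathbf E\langle v,X\rangle^2\le K\|v\|^2/n$, for a constant $K$.

Given a finite partition of the examples, let $J$ be the cell of $Z$, and put $q_j=\mathbf P(J=j)$ and $\Sigma_j=\mathbf E[XX^\top\mid J=j]$. The *Gaussian surrogate* $X^g$ has law $\mathcal N(0,\Sigma_j)$ given $J=j$. We call the partition *$\zeta$-regular* if every complex function $a$ with $|a|\le1$ satisfies

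$$n\,\big\|\mathbf E[a(Z)(XX^\top-\Sigma_J)]\big\|_F^2\le\zeta .$$

**Lemma 4.1.** *Under (B), for every $\zeta>0$ there is a partition, with a number of cells bounded independently of $n$, all of whose finite refinements are $\zeta$-regular.*

For a complex function $u$ with $|u|\le1$, we measure the failure of Stein's identity by the vector

$$T_u(w)=n\,\mathbf E\big[u(Z)\,e^{\mathrm i\langle w,X\rangle}(X-\mathrm i\Sigma_Jw)\big]\in\mathbb C^p .$$

This vector need not be small. However, it can be estimated from the perturbed weights $w+\sigma\xi$, with $\xi\sim\mathcal N(0,I_p)$, even when $\sigma$ is large. Such an observation carries little information, so $T_u$ has few distinguishable values.

**Lemma 4.2.** *Under (B), for all $B,\eta,\varepsilon>0$ there is $\zeta>0$ such that the following holds for every fixed $M$ and all large $n$. For every $\zeta$-regular partition with at most $M$ cells and every $u$, any $\eta\sqrt n$-separated subset of $\{T_u(w):\|w\|\le B\sqrt n\}$ has at most $e^{\varepsilon n}$ elements.*

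A direction that is nearly orthogonal to all these vectors has nearly Gaussian scores in each cell. Let $\mathcal B$ be the set of matrices with columns in $S$ and $\|W\|_F\le b\sqrt n$.

**Theorem 4.3 (Local normality).** *Assume (B), and fix $k,\Lambda,M_0,\varepsilon$. There is $M$ such that the following holds for all large $n$. Suppose that each matrix $C$ is assigned a partition with at most $M_0$ cells. Then there is a set of at most $e^{\varepsilon n}$ centers $C$, each with a refinement of its partition into at most $M$ cells and a set $\mathcal U_C\subset S$, such that:*

1. *Every $W\in\mathcal B$ equals $C+U$, where $C$ is a center, the columns of $U$ lie in $\mathcal U_C$, and $\|U\|_F\le\|W\|_F$.*
2. *For the refined partition of $C$, all $r_1,\dots,r_k\in\mathcal U_C$ and all $\Lambda$-Lipschitz functions $F_j:\mathbb R^k\to[0,1]$,*

$$\big|\mathbf EF_J(\langle r_1,X\rangle,\dots,\langle r_k,X\rangle)-\mathbf EF_J(\langle r_1,X^g\rangle,\dots,\langle r_k,X^g\rangle)\big|\le\varepsilon .$$

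The centers carry the non-Gaussian behavior, and they are few enough for a union bound.

## 5 Generalization of Multi-Output Models

We can now state the main result.

**Theorem 5.1.** *In the setting of Section 2, fix $t>0$. For all large $n$, with probability at least $1-e^{-nt^2}$, every $W\in\mathbb R^{p\times m}$ satisfies*

$$\mathbf E\,\ell^\lambda(W^\top X,Z)\le\widehat{\mathbf E}\,\ell(W^\top X,Z)+\frac{\lambda\|W\|_F^2}{n}+t .$$

If the training points were orthogonal, shifting the score of $x_i$ by $\|x_i\|a_i$ would cost $\|a_i\|^2$ in squared norm. The theorem says that no model can overfit more cheaply, however its outputs are coordinated. In particular, the penalty has no factor depending on $m$.

For $m=1$ and Gaussian features with $\|X\|^2\approx\operatorname{tr}\Sigma$, this is the Euclidean bound of Zhou et al. (2022), after rescaling $\lambda$. Their result has explicit error terms and allows unbounded losses, whereas ours is asymptotic. On the other hand, ours allows several outputs, non-Gaussian features and arbitrary labels.

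The next proposition shows that the constant is optimal and that some condition on the features is needed.

**Proposition 5.2.**

1. *Let $X$ be uniform on the unit sphere with $p/n\to\infty$, and let $Y$ be an independent label with a fixed law on a finite set. For every fixed loss $\ell(s,y)$ and every $\lambda$, some data-dependent $W$ attains equality in Theorem 5.1, with $t$ replaced by a term that vanishes in probability.*
2. *Let $X$ be uniform on the standard basis of $\mathbb R^p$, with $p=\lfloor n/4\rfloor$. Then the conclusion of Theorem 5.1 is false.*

## 6 Using the Bound in Three Settings

### 6.1 Multiclass Classification

Let $Y\in\{1,\dots,m\}$ with $m\ge 2$. The margin of $W$ is $\rho_W=(W^\top X)_Y-\max_{k\ne Y}(W^\top X)_k$.

**Corollary 6.1.** *Assume also that $\|X\|\le1$, and fix $t>0$. With probability tending to one, for all $W$ and all $\gamma>0$,*

$$\mathbf P(\rho_W\le0)\le\widehat{\mathbf P}(\rho_W<\gamma)+\frac{2\|W\|_F^2}{\gamma^2n}+t .$$

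Without assumptions on the features, the tight bound has an additional logarithmic factor and a cross term, already for two classes (Larsen and Schalburg, 2025).

### 6.2 Two-Layer Networks of Any Width

Consider networks $h(x)=\sum_ja_j\langle w_j,x\rangle_+$ with any number of neurons, and let $\|h\|=\sum_j|a_j|\|w_j\|$ be the path norm. Since the penalty in Theorem 5.1 does not depend on $m$, these networks obey the same bound as a single linear predictor.

**Corollary 6.2.** *Assume also that $\|\Sigma\|_{\rm op}\le K/n$, and that $\|\widehat{\mathbf E}XX^\top\|_{\rm op}\le K/n$ with probability tending to one. Let $\ell$ be a loss on scalar scores, and fix $t>0$. With probability tending to one, every network satisfies*

$$\mathbf E\,\ell^\lambda(h(X),Z)\le\widehat{\mathbf E}\,\ell(h(X),Z)+\frac{\lambda\|h\|^2}{n}+t .$$

The assumptions hold, for instance, for $X\sim\mathcal N(0,I_p/p)$ when $n/p$ is bounded.

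### 6.3 Projection Pursuit

Let $x_1,\dots,x_n\sim\mathcal N(0,I_p)$ with $n/p\to\alpha\in(0,\infty)$. Following Montanari and Zhou (2022), call a law $P$ on $\mathbb R^m$ *feasible* if it is the weak limit, in probability, of the empirical law of $W^\top x_1,\dots,W^\top x_n$, for some data-dependent $W$ with $W^\top W=I_m$. Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

**Corollary 6.3.** *For every $m$ and $\alpha$,*

$$\max_{P\ \mathrm{feasible}}\mathsf W_2\big(P,\mathcal N(0,I_m)\big)=\sqrt{m/\alpha}.$$

This is the exact amount of apparent structure that projection pursuit can find in pure noise.

## 7 Conclusion and Discussion

We extended the Moreau envelope bound, with its optimal constant, to models with several outputs and to features with uniformly integrable squared marginals.

**Limitations and perspectives.** Our proof gives no explicit rate for the additive term. The bound is therefore meant for the regime where $\|W\|_F^2\,\mathbf E\|X\|^2$ is of order $n$. The loss is bounded and, except in Corollary 6.2, the number of outputs is fixed. A quantitative form of Lemma 3.1 would be a first step toward letting $m$ grow with $n$.

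## A Proofs

### A.1 Technical Lemmas

We use four standard facts.

**(F1) Maxima.** If $Y_1,\dots,Y_N$ are sub-Gaussian around their means with variance proxy $v$, then

$$\mathbf E\max_jY_j\le\max_j\mathbf EY_j+\sqrt{2v\log N}.$$

We may take $v=\Lambda^2$ for $\Lambda$-Lipschitz functions of a standard Gaussian vector. We may take $v=1/(4n)$ for functions of $n$ independent examples with differences bounded by $1/n$.

**(F2) Symmetrization and contraction.** If $\mathbf E\|X\|^2\le1$, then for every set $\mathcal V$ of vectors,

$$\mathbf E\sup_{v\in\mathcal V}\widehat{\mathbf E}|\langle v,X\rangle|\le\sup_{v\in\mathcal V}\mathbf E|\langle v,X\rangle|+\frac2{\sqrt n}\sup_{v\in\mathcal V}\|v\|.$$

**(F3) Gaussian interpolation.** Let $G_0,G_1$ be independent centered Gaussian vectors with covariances $C_0,C_1$. If $F$ is smooth with bounded first and second derivatives, then, with $G_\tau=\sqrt{1-\tau}\,G_0+\sqrt\tau\,G_1$,

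$$\frac{d}{d\tau}\mathbf EF(G_\tau)=\frac12\big\langle C_1-C_0,\mathbf E\nabla^2F(G_\tau)\big\rangle .$$

**(F4) Weak regularity** (Frieze and Kannan, 1999; Lovász and Szegedy, 2007). Let $\kappa(z,z')\in[0,T]$ be symmetric and measurable, and let $\varepsilon>0$. There is a partition, whose number of cells is bounded in terms of $T/\varepsilon$, such that the average $\bar\kappa$ of $\kappa$ over products of cells satisfies $|\mathbf E[(\kappa-\bar\kappa)\mathbf 1_{A\times B}]|\le\varepsilon$ for all measurable $A,B$.

### A.2 Proof of Lemma 3.1

By adding a coordinate on which $\Omega$ vanishes, we may assume that the $\sigma_t$ are unit vectors. Write $a=\langle\sigma_t,\sigma_{t'}\rangle$ and $c=\langle\sigma_t,\Omega\sigma_{t'}\rangle$. The kernel $a+\mathrm ic$ is Hermitian and positive semidefinite, because $I+\mathrm i\Omega\succeq0$. By the Schur product theorem, the kernels $a^u(a^2+c^2)^v$, for integers $u,v\ge0$, are positive semidefinite with unit diagonal. Enumerate them as $K_1,K_2,\dots$ They span all polynomials in $(a,c^2)$.

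Let $h_r$ be independent centered Gaussian processes with covariances $K_r$, and let $y_r$ be independent and uniform on $[1,2]$. For $s\ge1$, set $s_r=2^{-r}s$ and

$$\chi=\sum_{r\ge1}s_ry_rh_r .$$

Then $\mathbf E\chi=0$ and $\mathbf Ee^\chi\le e^{s^2}$. We show that some $s$, depending only on $\eta$, works.

**Ghirlanda–Guerra identities.** This step is standard (Panchenko, 2013, Chapter 3). Let $\mu$ denote the average over independent draws $t_1,t_2,\dots$ from the perturbed measure, and let $\mathbf E_h$ denote the expectation given $y$.

The function $\varphi=\log\sum_t\pi(t)e^{\chi(t)}$ is convex in $y_r\in[0,3]$, and Gaussian concentration gives $\mathbf E_h|\varphi-\mathbf E_h\varphi|\le2s$. Its derivatives in $y_r$ are

$$\varphi'=s_r\,\mu[h_r],\qquad \varphi''=s_r^2\,\mu[(h_r-\mu[h_r])^2].$$

Integration by parts gives $\mathbf E_h\varphi'=y_rs_r^2(1-\mathbf E_h\mu[K_r])\in[0,6s_r^2]$. Hence

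$$\int_1^2\mathbf E_h\mu[(h_r-\mu[h_r])^2]\,dy_r\le6 .$$

Comparing $\varphi'$ with difference quotients of step $d\le1$, convexity also gives

$$\int_1^2\mathbf E_h|\varphi'-\mathbf E_h\varphi'|\,dy_r\le12\,d\,s_r^2+6s/d .$$

Take $d=s^{-1/2}$. Then $\Delta_r=s^{-1}\mathbf E_h\mu\big[|h_r-\mathbf E_h\mu[h_r]|\big]$ satisfies $\mathbf E_y\Delta_r\le C_rs^{-1/2}$, where $C_r$ depends only on $r$.

Let $F(t_1,\dots,t_k)$ satisfy $|F|\le1$, and write $K_{ll'}=K_r(t_l,t_{l'})$. Integrating $\mathbf E_h\mu[Fh_r(t_1)]$ by parts yields

$$\Big|k\,\mathbf E_h\mu[FK_{1,k+1}]-\sum_{l=2}^k\mathbf E_h\mu[FK_{1l}]-\mathbf E_h\mu[F]\,\mathbf E_h\mu[K_{12}]\Big|\le2^r\Delta_r. \tag{1}$$

**Large cliques.** Suppose that no $s$ works. Along $s\to\infty$, we can then choose $(\sigma_t)$, $\Omega$, $\pi$ and a value of $y$ such that $\mathbf E_h\mu[|c|]\ge\eta/2$ and $\Delta_r\to0$ for every $r$. Along a subsequence, the array $(a_{ll'},c_{ll'}^2)$ converges in law. The limit is exchangeable and satisfies (1) with zero error, for continuous functions $F$ of the array and polynomials $K$. This is an identity between measures, so it extends to bounded measurable $F$ and $K$.

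Fix $\delta>0$. There is an open interval $I$ of length $\delta$ such that the event $\{a_{12}\in I,\ |c_{12}|>\eta/4\}$ has limiting probability $\theta>0$. Call two indices *adjacent* if their pair satisfies this event. Let $P_k$ be the probability that $1$ is adjacent to all of $2,\dots,k$. As in the proof of Talagrand's positivity principle, (1) gives

$$kP_{k+1}=(k-1+\theta)P_k,\qquad\text{so}\qquad kP_{k+1}=\theta\prod_{j=1}^{k-1}\Big(1+\frac\theta j\Big)\to\infty .$$

Thus the expected number of indices in $\{1,\dots,k\}$ that are adjacent to all the others tends to infinity. These indices form a clique, so cliques of every size have positive probability. Adjacency is an open condition, so they also occur before the limit.

Hence, for every $k$, there are unit vectors $\sigma_1,\dots,\sigma_k$ and an admissible $\Omega$ with $\langle\sigma_l,\sigma_{l'}\rangle\in I$ and $|\langle\sigma_l,\Omega\sigma_{l'}\rangle|>\eta/4$ for all $l\ne l'$.

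**Contradiction.** Let $\bar\sigma$ and $\Xi$ be the mean and covariance matrix of these $k$ vectors. Their Gram matrix differs from a constant matrix by at most $\delta$ off the diagonal, and by at most $2$ on it. Centering removes the constant matrix, so $\|\Xi\|_F\le\omega:=\delta+2/\sqrt k$.

Put $u_l=\sigma_l-\bar\sigma$. Since $\langle\bar\sigma,\Omega\bar\sigma\rangle=0$,

$$\langle\sigma_l,\Omega\sigma_{l'}\rangle=\langle u_l,\Omega u_{l'}\rangle+\langle u_l,\Omega\bar\sigma\rangle+\langle\bar\sigma,\Omega u_{l'}\rangle .$$

Over all pairs, the three terms have mean squares at most $\|\Xi\|_F^2$, $\|\Xi\|_{\rm op}$ and $\|\Xi\|_{\rm op}$. Therefore $\frac\eta4\sqrt{1-1/k}\le\omega+2\sqrt\omega$. This is false for small $\delta$ and large $k$. ∎

### A.3 Proof of Theorem 3.2

We choose an external field step by step, in the spirit of adaptive interpolation (Barbier and Macris, 2019). Fix $\delta,\beta>0$ and an integer $N$, and set $\eta=N^{-1/2}$. Below, $C$ may depend on $m,L,\lambda,B,c,\delta,\beta$, but not on $N$ or $n$.

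**Intermediate losses.** Let $u_0=f$ and $u_k(s)=\inf_a\{f(s+a)+\lambda N\|a\|^2/k\}$, so that $u_N=f^\lambda$. Let $f_k$ be the convolution of $u_k$ with $\mathcal N(0,\delta^2I_m)$. Then

$$|f_k-u_k|\le L\delta\sqrt m,\qquad\|\nabla f_k\|\le L,\qquad\|\nabla^2f_k\|\le C .$$

Convexity of the squared norm gives $u_k(s)\le u_{k-1}(s+a)+\lambda N\|a\|^2$ for all $s$ and $a$, and convolution preserves this inequality. Taking $a=-\nabla f_{k-1}(s)/(2\lambda N)$, we get

$$f_k(s)\le f_{k-1}(s)-\frac{\|\nabla f_{k-1}(s)\|^2}{4\lambda N}+\frac C{N^2}. \tag{2}$$

**Intermediate models.** Let $x_{il}\in\mathbb R^p$, $g_{il}\in\mathbb R^m$ and $H_l\in\mathbb R^{p\times m}$, for $l\le N$, be independent and standard Gaussian. Write $R_W=W^\top W$. For deterministic $m\times m$ matrices $A_l\succeq0$, define

$$s_i^k(W)=\frac1{\sqrt N}\Big(\sum_{l\le k}R_W^{1/2}g_{il}+\sum_{l>k}W^\top x_{il}\Big),$$

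$$E_k(W)=\psi(W)+n\,\mathbf Ef^\lambda(W^\top x)-\sum_if_k(s_i^k(W))+\sum_{l\le k}\Big(\sqrt{\tfrac nN}\langle H_lA_l^{1/2},W\rangle-\frac{n\operatorname{tr}A_l}{4\lambda N}\Big).$$

For $\mathcal C\subset\mathcal W$, let $\Phi_{\mathcal C}(E)=\beta^{-1}\log\sum_{W\in\mathcal C}e^{\beta E(W)}$, and let $\Phi=\Phi_{\mathcal W}$. We claim that for large $n$, given $A_1,\dots,A_{k-1}$ of trace at most $L^2$, there is $A_k$ of trace at most $L^2$ with

$$\mathbf E\Phi(E_{k-1})\le\mathbf E\Phi(E_k)+CnN^{-3/2}. \tag{3}$$

**One step.** Condition on all variables except $(x_{ik})_i$, $(g_{ik})_i$ and $H_k$, and write $\mathbf E'$ for the conditional expectation. The following quantities are then fixed:

$$b_i(W)=s_i^{k-1}(W)-\frac{W^\top x_{ik}}{\sqrt N},\qquad Q_W=\frac1n\sum_i\nabla f_{k-1}(b_i(W))\nabla f_{k-1}(b_i(W))^\top .$$

Take a deterministic finite $\eta$-net of the possible pairs $(Q_W,R_W^{1/2})$, and split $\mathcal W$ into classes by the nearest point of the net. The number of classes is bounded independently of $n$. Fix a class $\mathcal C$, and let $A$ be the first component of its net point.

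For each pair of columns $j<j'$, apply Lemma 3.1 to the vectors $W/B$ and the antisymmetric form $\langle w_j,w'_{j'}\rangle-\langle w_{j'},w'_j\rangle$. Let $\chi$ be the sum of the resulting perturbations, drawn independently of each other and of everything else. By Jensen's inequality, adding $\chi/\beta$ to an energy changes $\mathbf E'\Phi_{\mathcal C}$ by an amount bounded independently of $n$.

For $\tau\in[0,1]$, put

$$s_i(\tau,W)=b_i(W)+N^{-1/2}\big(\sqrt{1-\tau}\,W^\top x_{ik}+\sqrt\tau\,R_W^{1/2}g_{ik}\big).$$

Let $E^\tau$ be obtained from $E_{k-1}$ by using these scores and adding $\sqrt{\tau n/N}\langle H_kA^{1/2},W\rangle+\chi(W)/\beta$.

Let $W,W'$ be independent draws from the measure on $\mathcal C$ proportional to $e^{\beta E^\tau}$. Let $V\in\mathbb R^{n\times m}$ have rows $\nabla f_{k-1}(s_i(\tau,W))$, and define $V'$ likewise. The covariance of each single score does not depend on $\tau$, so the terms with $\nabla^2f_{k-1}$ vanish in (F3). We are left with

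$$\frac d{d\tau}\mathbf E'\Phi_{\mathcal C}(E^\tau)=\frac\beta{2N}\,\mathbf E'\Big[n\langle A,R_W-W^\top W'\rangle-\big\langle V^\top V',R_W^{1/2}R_{W'}^{1/2}-W^\top W'\big\rangle\Big]. \tag{4}$$

Let $D=\frac12(W-W')^\top(W-W')\succeq0$. Within the class, both $R_W-W^\top W'$ and $R_W^{1/2}R_{W'}^{1/2}-W^\top W'$ differ from $D$ by at most $C\eta+\|W^\top W'-W'^\top W\|_F$. Each entry of the last matrix has mean absolute value at most $B^2\eta$. This follows from Lemma 3.1, applied conditionally on everything except the corresponding perturbation.

Since $\|V^\top V'\|_F\le nL^2$, the expectation in (4) is at least $\mathbf E'\langle nA-V^\top V',D\rangle-Cn\eta$. Moreover, $D\succeq0$ implies

$$\langle V^\top V',D\rangle\le\tfrac12\langle V^\top V+V'^\top V',D\rangle .$$

For every $W\in\mathcal C$, the bounds on the derivatives of $f_{k-1}$ give

$$\|V^\top V/n-A\|_F\le\eta+\frac Cn\sum_i\|s_i(\tau,W)-b_i(W)\| .$$

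By (F1), $\mathbf E\max_W\frac1n\sum_i\|W^\top x_{ik}\|\le B(1+\sqrt{2c})$. Also, $\|R_W^{1/2}g_{ik}\|\le B\|g_{ik}\|$. Hence

$$\mathbf E'\max_{W\in\mathcal C}\|V^\top V/n-A\|_F\le C\eta . \tag{5}$$

It follows that the derivative (4) is at least $-CnN^{-3/2}$.

At $\tau=1$ the scores are $s_i^k(W)$. By (2), and by (5) applied to $\sum_i\|\nabla f_{k-1}(s_i^k)\|^2=\operatorname{tr}V^\top V$,

$$-\sum_if_{k-1}(s_i^k(W))\le-\sum_if_k(s_i^k(W))-\frac{n\operatorname{tr}A}{4\lambda N}+\mathrm{err},$$

where the error is uniform over $\mathcal C$ and has mean at most $CnN^{-3/2}$. Writing $E_k^A$ for $E_k$ with $A_k=A$, we obtain for large $n$

$$\mathbf E'\Phi_{\mathcal C}(E_{k-1})\le\mathbf E'\Phi(E_k^A)+CnN^{-3/2}.$$

It remains to combine the classes. We have $\Phi\le\max_{\mathcal C}\Phi_{\mathcal C}+O(1)$, and all these functions are $O(\sqrt n)$-Lipschitz in the Gaussian variables. Apply (F1) to the maximum over classes, conditionally, and then to the maximum over $A$. Each application costs $O(\sqrt n)$ for fixed $N$. This proves (3).

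**Conclusion.** The left side of the theorem is at most $\mathbf E\Phi(E_0)+L\delta\sqrt m\,n$. Summing (3) gives

$$\mathbf E\Phi(E_0)\le\mathbf E\max_WE_N(W)+cn/\beta+CnN^{-1/2}.$$

The final scores are $R_W^{1/2}\bar g_i$, with $\bar g_i$ independent and standard Gaussian. The matrix $R_W^{1/2}$ ranges over a bounded set of fixed dimension. By a finite net and the law of large numbers, $\sum_if_N(s_i^N(W))$ differs from $n\,\mathbf Ef_N(W^\top x)$ by $o(n)$ in mean, uniformly in $W$. It therefore cancels the term $n\,\mathbf Ef^\lambda(W^\top x)$, up to $L\delta\sqrt m\,n+o(n)$.

Let $\bar A=N^{-1}\sum_lA_l$. The matrix $N^{-1/2}\sum_lH_lA_l^{1/2}$ has the law of $H\bar A^{1/2}$, and

$$\sqrt n\,\langle\bar A^{1/2},H^\top W\rangle-\frac{n\operatorname{tr}\bar A}{4\lambda}\le\lambda\|H^\top W\|_F^2 .$$

The total error is $n(2L\delta\sqrt m+c/\beta+CN^{-1/2})+o(n)$. We choose $\delta$ small, $\beta$ large, and then $N$ large. ∎

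### A.4 Proof of Lemma 4.1

Let $\kappa=n\langle X,X'\rangle^2$. By (A2), there is $T$ with $\mathbf E(\kappa-T)_+\le\zeta/8$ for all $n$. Apply (F4) to $\min(\kappa,T)$ with accuracy $\zeta/128$.

Take any finite refinement, and put $g=a-\mathbf E[a\mid J]$. Then $|g|\le2$, and $g$ has mean zero on every original cell. We have

$$n\big\|\mathbf E[a(XX^\top-\Sigma_J)]\big\|_F^2=n\big\|\mathbf E[gXX^\top]\big\|_F^2=\mathbf E\big[g(Z)\overline{g(Z')}\,\kappa\big].$$

The part $(\kappa-T)_+$ contributes at most $\zeta/2$. The cell averages of $\min(\kappa,T)$ contribute zero. For the remainder, split the real and imaginary parts of $g$ into positive and negative parts and integrate over level sets. By (F4), it contributes at most $64\cdot\zeta/128$. ∎

### A.5 Proof of Lemma 4.2

Define

$$A_w=n\,\mathbf E[ue^{\mathrm i\langle w,X\rangle}XX^\top],\qquad\bar A_w=n\,\mathbf E[ue^{\mathrm i\langle w,X\rangle}\Sigma_J].$$

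Regularity gives $\|A_w-\bar A_w\|_F^2\le\zeta n$. The matrix $\bar A_w$ is determined by at most $M$ numbers $\mathbf E[ue^{\mathrm i\langle w,X\rangle}\mid J=j]$. Rounding them to precision $n^{-2}$ splits the vectors $w$ into $n^{O(M)}$ groups. Each group has a matrix $\bar A$ with $\|\bar A_w-\bar A\|_F\le1/n$ for all its members. Fix a group.

**An estimator.** Let $\sigma^2=2B^2/\varepsilon$, and define

$$\widehat T(y)=n\,\mathbf E\big[u\,e^{\mathrm i\langle y,X\rangle+\sigma^2\|X\|^2/2}X\big]-\mathrm i\bar Ay .$$

For $\xi\sim\mathcal N(0,I_p)$, put $e_x=e^{\mathrm i\sigma\langle\xi,x\rangle+\sigma^2\|x\|^2/2}-1-\mathrm i\sigma\langle\xi,x\rangle$. Then

$$\widehat T(w+\sigma\xi)-T_u(w)=n\,\mathbf E_Z\big[ue^{\mathrm i\langle w,X\rangle}e_XX\big]+\mathrm i\sigma(A_w-\bar A)\xi+\mathrm i(\bar A_w-\bar A)w .$$

The first term is a population average under Gaussian noise on the weights. As in the variance computation of Emelianov and Perrot (2024), we introduce a second independent example and integrate over the noise first. A direct calculation gives

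$$\mathbf E_\xi\,e_x\overline{e_{x'}}=e^{\sigma^2\langle x,x'\rangle}-1-\sigma^2\langle x,x'\rangle .$$

On the unit ball, this is at most $e^{\sigma^2}\langle x,x'\rangle^2$ in absolute value. The first term thus has mean squared norm at most $n^2e^{\sigma^2}\mathbf E|\langle X,X'\rangle|^3$. This is $o(n)$ by (A2), because for every $T$, with $\kappa=n\langle X,X'\rangle^2$,

$$n\,\mathbf E|\langle X,X'\rangle|^3\le\mathbf E[\kappa\mathbf 1_{\kappa>T}]+T^{3/2}n^{-1/2}.$$

For large $n$, the mean squared error of the estimator is therefore at most $4\sigma^2\zeta n$. Take $\zeta=\eta^2/(32\sigma^2)$. By Markov's inequality, the error is less than $\eta\sqrt n/2$ with probability at least $1/2$.

**Counting.** The principle that few values can be decoded from a weak observation is the one used by Katz and Trevisan (2000). Suppose that $w_1,\dots,w_N$ belong to the group and have $\eta\sqrt n$-separated images. The sets

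$$D_j=\{y:\|\widehat T(y)-T_u(w_j)\|<\eta\sqrt n/2\}$$

are disjoint. With $P_w=\mathcal N(w,\sigma^2I_p)$, the Cauchy–Schwarz inequality gives

$$\tfrac14\le P_{w_j}(D_j)^2\le P_0(D_j)\,e^{\|w_j\|^2/\sigma^2}\le P_0(D_j)\,e^{\varepsilon n/2}.$$

Summing over $j$ gives $N\le4e^{\varepsilon n/2}$. Summing over the groups proves the lemma. ∎

### A.6 Proof of Theorem 4.3

The parameters $\Theta\ge1$ and $\eta>0$ are chosen at the end, independently of the number of cells. Set $\kappa=\sqrt K+K\Theta b$ and $\varepsilon'=\varepsilon\eta^2/(2\kappa^2)$. Take $\zeta$ from Lemma 4.2, applied with $(\Theta b,\eta,\varepsilon')$. Refine the partition of each matrix $C$ by the partition of Lemma 4.1. The result is $\zeta$-regular and has at most $M$ cells, for a constant $M$.

**Test vectors.** The *test vectors* of $C$ are the projections onto $S$ of $\operatorname{Re}T_u(w)$. Here $w\in S$, $\|w\|\le\Theta b\sqrt n$, and $u$ is constant on cells with values in $\{\pm1,\pm\mathrm i\}$. This set is symmetric. Its elements have norm at most $\kappa\sqrt n$, since every unit vector $e\in S$ satisfies

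$$|\langle e,T_u(w)\rangle|\le n\,\mathbf E|\langle e,X\rangle|+n\,\mathbf E|e^\top\Sigma_Jw|\le\sqrt{Kn}+K\|w\| .$$

By Lemma 4.2, the set contains an $\eta\sqrt n$-net $\mathcal T_C$ of size at most $4^Me^{\varepsilon'n}$. Define the symmetric convex set

$$\mathcal U_C=\{r\in S:\ \|r\|\le b\sqrt n,\ \ |\langle v,r\rangle|\le2\eta bn\text{ for all test vectors }v\text{ of }C\}.$$

**Decomposition.** We use an energy decrement, as in the proof of (F4). Start from $C=0$ and $U=W$. If a column $r$ of $U$ and some $v\in\mathcal T_C$ satisfy $\langle v,r\rangle>\eta bn$, move the vector $(\eta b/\kappa^2)v$ from this column of $U$ to the same column of $C$.

Each move decreases $\|U\|_F^2$ by at least $\eta^2b^2n/\kappa^2$, so the process stops within $\kappa^2/\eta^2$ moves. At that point, all columns of $U$ lie in $\mathcal U_C$. For large $n$, the number of centers that can be reached is at most

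$$(1+m4^Me^{\varepsilon'n})^{\kappa^2/\eta^2}\le e^{\varepsilon n}.$$

This proves the first claim.

**Characteristic functions.** Let $r\in\mathcal U_C$. Put $s_j^2=r^\top\Sigma_jr$ and $\phi_j(\theta)=\mathbf E[\mathbf 1_{J=j}e^{\mathrm i\theta\langle r,X\rangle}]$. Then

$$\phi_j'(\theta)+\theta s_j^2\phi_j(\theta)=\frac{\mathrm i}n\,r^\top T_{\mathbf 1_{J=j}}(\theta r).$$

Any complex numbers satisfy $\sum_j|z_j|\le\sqrt2\max_u\operatorname{Re}\sum_ju_jz_j$, where $u_j\in\{\pm1,\pm\mathrm i\}$. Hence $\sum_j|\phi_j'+\theta s_j^2\phi_j|\le3\eta b$ on $[0,\Theta]$. Solving these linear differential equations, with $\phi_j(0)=q_j$, gives

$$\sum_j\big|\phi_j(\theta)-q_je^{-\theta^2s_j^2/2}\big|\le3\eta b\Theta\qquad(0\le\theta\le\Theta). \tag{6}$$

Since $\mathcal U_C$ is symmetric and convex, the same bound holds for the joint characteristic functions of $(\langle r_l,X\rangle)_{l\le k}$ at every frequency of $\ell_1$ norm at most $\Theta$.

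**Lipschitz functions.** Each coordinate has second moment at most $Kb^2$, under both $X$ and $X^g$. Choose a cube in $\mathbb R^k$ that has probability at least $1-\varepsilon/8$ under both laws. Extend each $F_j$ from this cube to a periodic Lipschitz function by reflection.

A Fejér mean of fixed order approximates this extension within $\varepsilon/8$ and takes values in $[0,1]$. Its coefficients have modulus at most one. Its frequencies lie in a finite set $\mathcal F$ that depends only on $k,\Lambda,K,b,\varepsilon$. Let $\Theta$ bound their $\ell_1$ norms. By (6), the difference in the second claim is at most $\varepsilon/2+3\eta b\Theta|\mathcal F|$. This is at most $\varepsilon$ for small $\eta$. ∎

### A.7 Proof of Theorem 5.1

Define

$$\Gamma=\sup_W\Big(\mathbf E\,\ell^\lambda(W^\top X,Z)-\widehat{\mathbf E}\,\ell(W^\top X,Z)-\lambda\|W\|_F^2/n\Big)_+\in[0,1].$$

Only matrices with $\|W\|_F\le b\sqrt n$ contribute. Changing one example changes $\Gamma$ by at most $1/n$. By McDiarmid's inequality, it suffices to prove that $\sup_\ell\mathbf E\Gamma\to0$.

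The statement is invariant under $(X,W,\lambda)\mapsto(X/R,RW,\lambda/R^2)$, so we assume that $\mathbf E\|X\|^2\le1$. We write $\Gamma_S$ for the supremum over matrices with columns in a subspace $S$.

**Step 1: removing few directions.** We show that, if $S$ has codimension $k\le\delta n$, then

$$\sup_\ell\mathbf E\Gamma\le\sup_\ell\mathbf E\Gamma_S+\omega(\delta), \tag{7}$$

where $\omega(\delta)\to0$ as $\delta\to0$, uniformly in $n$.

Equip $S^\perp$ with the norm $(v^\top\Sigma v+\|v\|^2/n)^{1/2}$. Since $\operatorname{tr}\Sigma\le1$, the compression of $I+n\Sigma$ to $S^\perp$ has determinant at most $(1+n/k)^k$. Comparing volumes, the Euclidean ball of radius $b\sqrt n$ has a $\delta$-net for this norm of size at most

$$(1+2b/\delta)^k(1+n/k)^{k/2}.$$

The logarithm of this size is at most $\delta n\log[(1+2b/\delta)(1+1/\delta)]$.

Round the $S^\perp$ component of each column of $W$ to the net. By (F2), this costs at most $4Lm\delta$ in expectation. For each rounded matrix $V$, the function $\ell(V^\top x+s,z)$ is again a loss. Applying (F1) to the maximum over $V$ proves (7).

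**Step 2: from (A1) to (A2).** Let $P$ project onto the orthogonal complement $S$ of the top $\lfloor\delta n\rfloor$ eigenvectors of $\Sigma$. The remaining eigenvalues $\mu_j$ are at most $1/(\delta n)$. Since $\|PX\|\le\|X\|$, the quantity $\Gamma_S$ is at most the quantity $\Gamma$ for the features $PX$. By (7), it suffices to check that $PX$ satisfies (A2) for each fixed $\delta$.

Write $n\langle PX,PX'\rangle^2=\alpha_1\alpha_2$, where $\alpha_2=nX'^\top P\Sigma PX'$. Given $X'$ with $\alpha_2>0$, the factor $\alpha_1$ is the square of a standardized marginal. The factor $\alpha_2$ is a combination of such squares with nonnegative weights of sum $n\sum_j\mu_j^2\le1/\delta$, so it is uniformly integrable. Therefore

$$\mathbf E[\alpha_1\alpha_2\mathbf 1_{\alpha_1\alpha_2>T^2}]\le\mathbf E[\alpha_2\mathbf 1_{\alpha_2>T}]+\mathbf E\big[\alpha_2\,\mathbf E[\alpha_1\mathbf 1_{\alpha_1>T}\mid X']\big]$$

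tends to zero as $T\to\infty$, uniformly in $n$.

**Step 3: from (A2) to (B).** Let $d=\lceil n/\delta\rceil$ and $R=\delta^{-1/2}$. Let $G\in\mathbb R^{d\times p}$ have independent $\mathcal N(0,1/d)$ entries, and put

$$\widetilde X=GX\,\mathbf 1\{\|X\|\le R,\ \|GX\|\le R\}.$$

The truncation acts with probability at most $2\delta$. For fixed $W$ and $x$, we have $\mathbf E\|GW\|_F^2=\|W\|_F^2$ and

$$\mathbf E\|(GW)^\top Gx-W^\top x\|^2\le\frac{2\|W\|_F^2\|x\|^2}d,\qquad\mathbf E(\|Gx\|-\|x\|)^2\le\frac{2\|x\|^2}d .$$

Apply these bounds to a maximizer for $\Gamma$, which is independent of $G$. If $\widetilde\Gamma$ denotes the gap for $\widetilde X$, then $\mathbf E\Gamma\le\mathbf E\widetilde\Gamma+O(\sqrt\delta)$.

On the event $\|X\|,\|X'\|\le R$, the variable $\sqrt n(\langle GX,GX'\rangle-\langle X,X'\rangle)$ has a bounded fourth moment. Hence $n\langle\widetilde X,\widetilde X'\rangle^2$ is uniformly integrable, jointly over $G$ and the examples. By the de la Vallée-Poussin criterion, there are a superlinear $\Psi\ge0$ and a constant $C$ with $\mathbf E\Psi(n\langle\widetilde X,\widetilde X'\rangle^2)\le C$.

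With probability at least $1-\delta$ over $G$, the conditional version of this expectation is at most $C/\delta$. Among these $G$, one satisfies $\mathbf E[\widetilde\Gamma\mid G]\ge\mathbf E\widetilde\Gamma-\delta$. Fixing it for each $n$ gives bounded features that satisfy (A2).

After rescaling, we may thus assume that $\|X\|\le1$ and $p=O(n)$. The eigenvectors of $\Sigma$ with eigenvalue at most $K/n$ span a subspace $S$ of codimension at most $n/K$. By (7), it remains to show that $\mathbf E\Gamma_S\to0$ under (B), for each fixed $K$.

**Step 4: localization.** Fix a new $\delta\in(0,1)$ and a large radius $T$. To each matrix $C$, assign a partition with the following two properties on each cell $j$:

- The functions $s\mapsto\ell(C^\top x+s,z)$ differ by at most $\delta$ on $\{\|s\|\le T\}$.
- We have $\rho_j-\delta\le\|x\|\le\rho_j$, where $\rho_j$ is a positive multiple of $\delta$.

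By the Arzelà–Ascoli theorem, the number of cells is at most a constant $M_0$. Apply Theorem 4.3, with $k$, $\Lambda$ and $\varepsilon\le\delta^2$ to be chosen in Step 5.

For a center $C$ and a refined cell $j$, pick a representative $z_j$. Let $f_j(s)=\ell(C^\top x_j+\bar s,z_j)$, where $\bar s$ is the projection of $s$ onto the ball of radius $T$. Let

$$g_j(s)=\inf_a\{f_j(s+\rho_ja)+\lambda\|a\|^2\}.$$

For $z$ in the cell and $\|s\|\le T-b$,

$$\ell(C^\top x+s,z)\ge f_j(s)-\delta,\qquad\ell^\lambda(C^\top x+s,z)\le g_j(s)+(1+Lb)\delta .$$

By (B), (F2) and Markov's inequality, we can choose $T$ such that both $\sup_{U\in\mathcal B}\mathbf P(\|U^\top X\|>T-b)$ and $\mathbf E\sup_{U\in\mathcal B}\widehat{\mathbf P}(\|U^\top X\|>T-b)$ are at most $\delta$.

Let $\mathcal N_C$ be a $\delta\sqrt n$-net of the matrices of $\mathcal B$ with columns in $\mathcal U_C$, chosen inside this set. Since $p=O(n)$, it has at most $e^{cn}$ elements, where $c$ does not depend on $k,\Lambda,\varepsilon$. By (B) and (F2), rounding $U$ to this net costs $O(\delta)$, uniformly over centers. Define

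$$\Gamma_C=\max_{U\in\mathcal N_C}\Big[\mathbf E\,g_J(U^\top X)-\widehat{\mathbf E}f_J(U^\top X)-\lambda\|U\|_F^2/n\Big].$$

The first claim of Theorem 4.3 and (F1) give

$$\mathbf E\Gamma_S\le\max_C(\mathbf E\Gamma_C)_++O(\delta). \tag{8}$$

**Step 5: Gaussian replacement.** We follow the polynomial approximation argument of Montanari and Saeed (2022). Replace the maximum in $\Gamma_C$ by $(\beta n)^{-1}\log\sum_U\exp(\beta n[\cdots])$, with $\beta=\max(1,c/\delta)$. This changes it by at most $\delta$.

Now replace the pairs $(J_i,X_i)$ by $(J_i,X_i^g)$, one at a time. Given the other examples, one replacement changes the expectation by

$$\frac1{\beta n}\Big(\mathbf E\log\sum_U\pi(U)e^{-\beta f_J(U^\top X)}-\mathbf E\log\sum_U\pi(U)e^{-\beta f_J(U^\top X^g)}\Big),$$

for some probability measure $\pi$ on $\mathcal N_C$. Approximate the logarithm within $\delta$ on $[e^{-\beta},1]$ by a polynomial of degree $D$.

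Each monomial is an average of products of at most $D$ factors $e^{-\beta f_J(U_l^\top X)}$. Such a product is a $\beta L\sqrt D$-Lipschitz function of at most $mD$ projections on vectors of $\mathcal U_C$. Take $k=mD$, $\Lambda=\beta L\sqrt D$, and $\varepsilon$ small compared with the coefficients of the polynomial. By Theorem 4.3, all $n$ replacements together cost at most $3\delta$. The same theorem replaces $X$ by $X^g$ in the population term. Thus

$$\mathbf E\Gamma_C\le\mathbf E\Gamma_C^g+O(\delta), \tag{9}$$

where $\Gamma_C^g$ is defined with the Gaussian surrogate. The bound $M$ on the number of cells is now fixed.

**Step 6: the Gaussian mixture.** Cells with $q_j<\delta/M$ contribute at most $\delta$ to $\Gamma_C^g$, and we discard them. Let $n_j$ be the number of training examples in cell $j$. We have $\mathbf E|n_j-nq_j|\le\sqrt n$. With probability $1-o(1)$, all remaining cells satisfy $n_j\ge\delta n/(2M)$.

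Condition on the cells of the examples. Apply Theorem 3.2 to each remaining cell in turn, with the matrices $\Sigma_j^{1/2}U$, the loss $f_j$ and the parameter $\lambda/\rho_j^2$. All other terms are placed in $\psi$, maximized over the $U$ that share an image. The hypotheses hold because $\|\Sigma_j^{1/2}U\|_F^2\le Kb^2/q_j$ and $\rho_j$ takes finitely many values. We obtain

$$\mathbf E\Gamma_C^g\le\delta+o(1)+\frac\lambda n\,\mathbf E\max_{U\in\mathcal N_C}\Big[\|\mathbf H^\top U\|_F^2-\|U\|_F^2\Big],$$

where $\mathbf H$ collects the at most $mM$ columns of the matrices $\Sigma_j^{1/2}H_j/\rho_j$.

These columns are independent and centered, with expected squared norms $\operatorname{tr}\Sigma_j/\rho_j^2\le1$. Every entry of their Gram matrix has variance $O(1/n)$, because

$$\operatorname{tr}(\Sigma_j\Sigma_{j'})\le\frac{\mathbf E\langle X,X'\rangle^2}{q_jq_{j'}}=O(1/n).$$

Hence $\mathbf E(\|\mathbf H\|_{\rm op}^2-1)_+\to0$. Since $\lambda\|U\|_F^2\le n$, we get $\mathbf E\Gamma_C^g\le\delta+o(1)$, uniformly over centers and losses. With (8) and (9), this gives $\limsup_n\sup_\ell\mathbf E\Gamma_S=O(\delta)$. Letting $\delta\to0$ ends the proof. ∎

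### A.8 Proof of Proposition 5.2

For the first claim, let $a(y)$ attain the infimum defining $\ell^\lambda(0,y)$, and take $W=\sum_iX_ia(Y_i)^\top$. Distinct feature vectors have uncorrelated inner products of variance $1/p$. The test scores therefore have mean square $O(n/p)$, and so do the differences $W^\top X_i-a(Y_i)$. Also, $\|W\|_F^2/n\to\mathbf E\|a(Y)\|^2$ in probability. Both sides of the bound converge to $\mathbf E\,\ell^\lambda(0,Y)$.

For the second claim, take $m=\lambda=1$ and $\ell(s)=\min(s^2,1)$. Let $w$ be the indicator of the basis vectors that are absent from the sample. Their proportion tends to $e^{-4}$. The training loss is zero and $\|w\|^2/n\to e^{-4}/4$. Since $\ell^1(1)=1/2$, the left side tends to $e^{-4}/2$. ∎

### A.9 Proofs of the Corollaries

**Corollary 6.1.** Let $d_y(s)$ be the distance from $s$ to the set $\{s:s_y\le\max_{k\ne y}s_k\}$. Take $\ell(s,y)=(1-d_y(s)^2)_+$ and $\lambda=1$. If $d_y(s)=0$, then $d_y(s+\|x\|a)\le\|a\|$, so the envelope at $s$ equals one. The margin is $\sqrt2$-Lipschitz in $s$, so $\ell$ vanishes wherever the margin is at least $\sqrt2$. Apply Theorem 5.1 to $\sqrt2\,W/\gamma$. ∎

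**Corollary 6.2.** We may assume that $0<\|h\|^2\le n/\lambda$; the zero network is covered by Theorem 5.1. We use Maurey's sampling argument. Draw $m$ neurons independently, with probabilities proportional to $|a_j|\|w_j\|$. Let $v_k$ be their unit directions and $\epsilon_k$ their signs. The network

$$h_m(x)=\frac{\|h\|}m\sum_{k=1}^m\epsilon_k\langle v_k,x\rangle_+$$

is an unbiased estimate of $h(x)$. By the two operator norm bounds, some draw satisfies

$$(\mathbf E+\widehat{\mathbf E})(h_m-h)^2\le\frac{2K}{\lambda m}.$$

Write $h_m(x)=\phi(W^\top x)$, where $W$ has columns $\|h\|v_k/\sqrt m$ and $\phi(s)=m^{-1/2}\sum_k\epsilon_k(s_k)_+$. Then $\|W\|_F=\|h\|$. Since $\phi$ is $1$-Lipschitz, the envelope of the loss $\ell(\phi(s),z)$ is at least $\ell^\lambda(\phi(s),z)$.

Fix $m$ with $2L\sqrt{2K/(\lambda m)}\le t/2$. Apply Theorem 5.1, with $t/2$, to each of the $2^m$ possible losses. ∎

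**Corollary 6.3.** Let $P$ be feasible, and let $f$ be bounded and Lipschitz. Apply Theorem 5.1 to the features $x/\sqrt p$ and the matrix $\sqrt p\,W$, after shifting $f$ and rescaling $f$ and $\lambda$ together. Since $\|x\|/\sqrt p\to1$, the limit is

$$\mathbf E_{G\sim\mathcal N(0,I_m)}\inf_u\{f(u)+\|u-G\|^2\}-\int f\,dP\le\frac m\alpha .$$

By Kantorovich duality, the supremum of the left side over $f$ is $\mathsf W_2^2(P,\mathcal N(0,I_m))$. This proves the upper bound.

For the lower bound, let the columns of $W$ be the top $m$ right singular vectors of the data matrix, with independent random signs. The corresponding singular values are $\sqrt n\,(1+\alpha^{-1/2}+o(1))$, and the left singular vectors form a uniformly random orthonormal frame. Hence $\mathcal N(0,(1+\alpha^{-1/2})^2I_m)$ is feasible. Its distance from $\mathcal N(0,I_m)$ is $\sqrt{m/\alpha}$. ∎
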